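# An Anchored Two-subgradient Extragradient Method for Minimum-norm Solutions of Smooth and Nonsmooth Monotone Variational Inequalities with a Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

Alakoya and Mewomo (2024) proved that a two-subgradient extragradient method converges strongly to the minimum-norm solution of a monotone variational inequality over $C=\{c\le 0\}$. Their theorem needs a Lipschitz operator $A$, a Lipschitz gradient $c'$, and a known constant $K$ with $\|Ax\|\le K\|c'(x)\|$ on the boundary of $C$. We give a method that also uses two half-space projections per iteration and no line search, but needs no constant of the problem. It converges strongly to the minimum-norm solution whenever $A$ is monotone and continuous, $c$ is convex and continuous, $A$ and $\partial c$ grow at most linearly, and that solution has a Lagrange multiplier. With finitely many restarts, boundedness on bounded sets can replace linear growth. If in addition $A$ and $c'$ are Lipschitz on bounded sets and Slater's condition holds, the last iterate has residual of the optimal order $O(1/n)$ and distance $o(1/n^2)$ from $C$. We also prove that without the multiplier hypothesis no deterministic first-order method always converges to the minimum-norm solution, even for smooth problems in $\mathbb R^3$.

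## 1 Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone, $c:H\to\mathbb R$ is convex and continuous, and $C=\{x\in H:c(x)\le0\}$ is nonempty. The variational inequality problem (VIP) asks for $p\in C$ with

$$\langle Ap,q-p\rangle\ge0\qquad\forall q\in C.\tag{1.1}$$

We write $VI(C,A)$ for its set of solutions. Convex programs, saddle-point problems and many traffic and market equilibria have this form.

The extragradient method of Korpelevich (1976) solves (1.1) for Lipschitz $A$ with two projections onto $C$ per iteration. Each projection is itself a convex program. Fukushima (1986) avoided such subproblems by projecting onto half-spaces obtained by linearizing $c$. Censor et al. (2012) combined the two ideas.

**Algorithm 1.1** (Two-subgradient extragradient method, TSEGM). Given $x_n$ and $\zeta_n\in\partial c(x_n)$, set

$$T_n=\{x:c(x_n)+\langle\zeta_n,x-x_n\rangle\le0\},\quad y_n=P_{T_n}(x_n-\lambda Ax_n),\quad x_{n+1}=P_{T_n}(x_n-\lambda Ay_n).$$

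They left its convergence open. Cao and Guo (2020) and Ma and Wang (2022) proved weak convergence of variants for smooth $c$. Alakoya and Mewomo (2024, Theorem 4.6) proved that an inertial, self-adaptive variant converges strongly to the minimum-norm solution, provided that a solution exists and

- **(H1)** $A$ is Lipschitz continuous;
- **(H2)** $c$ has a Lipschitz continuous gradient $c'$;
- **(H3)** $\|Ax\|\le K\|c'(x)\|$ on the boundary of $C$.

Their step-size rule contains a parameter $\delta<\sqrt{1+K^2}-K$, so the user must know $K$. Hypothesis (H2) excludes $c=\operatorname{dist}(\cdot,C)$ and typical maxima of several constraints. Hypothesis (H3) already fails for the identity operator and one linear constraint in the plane. The theorem gives no rate.

Other work relaxes these restrictions in two separate directions.

*Nonsmooth constraints.* Bello Cruz and Díaz Millán (2013) obtain weak convergence of averages with half-space projections. Iusem et al. (2019) and Tatarenko and Hacker (2026) reach the minimum-norm solution in finite dimensions by Tikhonov regularization with prescribed vanishing steps. Díaz Millán (2026) proves strong convergence in Hilbert space, even for set-valued operators. That method needs a known Slater point and an oracle that approximately maximizes the Minty gap over $C$.

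*Rates for smooth constraints.* Using linearized constraints, Zhang et al. (2024) obtain an $O(n^{-1/2})$ gap for averages. Yao et al. (2026) obtain an $O(1/n)$ gap for averages when $A$ is Lipschitz, but their bound on the constraint violation does not tend to zero. Wu et al. (2026) compute a weak $\varepsilon$-solution on a compact domain with $O(1/\varepsilon)$ operator evaluations and $O(1/\sqrt\varepsilon)$ constraint gradients, using averaging, three nested loops and two line searches. The optimal $O(1/n)$ residual for the last iterate is attained by anchored extragradient methods, either without constraints or with exact projections (Yoon and Ryu 2021; Lee and Kim 2021; Cai et al. 2024). Boţ and Chenchene (2024) study strong convergence of such methods for monotone equations.

This leads to the following question.

*Is there one method, using two half-space projections per iteration, no line search and no problem constants, that converges strongly to the minimum-norm solution on nonsmooth problems and attains the optimal last-iterate rate on smooth ones?*

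Algorithm 3.3 is such a method, in the following sense.

1. **Strong convergence (Theorem 4.5).** Conditions (H1)–(H3) are replaced by continuity of $A$, linear growth of $A$ and $\partial c$, and the existence of a multiplier at the minimum-norm solution. All of these follow from (H1)–(H3). Under the same hypotheses, averages have gap and constraint violation $O(n^{-1/2+\varepsilon})$ for a prescribed $\varepsilon\in(0,\frac12)$. Corollary 4.10 weakens the growth condition by means of restarts.
2. **Optimal rate (Theorem 4.9).** Suppose also that $A$ and $c'$ are Lipschitz on bounded sets and that Slater's condition holds. Then the step sizes stay bounded away from zero, the residual of $x_n$ is $O(1/n)$, and $\sum n^2\operatorname{dist}(x_n,C)<\infty$. The constants do not depend on the dimension.
3. **Limits (Section 5).** The multiplier hypothesis cannot be dropped for any deterministic first-order method, even under (H1) and (H2). Also, if $c$ may be nonsmooth, Algorithm 1.1 can cycle for every constant step size.

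The residual in item 2 is a stronger criterion than the weak gap of Wu et al. (2026), although their method needs fewer constraint gradients for that gap.

Section 2 collects the tools and Section 3 states the method. Section 4 contains the analysis, Section 5 the counterexamples, and Section 6 concludes.

## 2 Preliminaries

Write $c^+=\max\{c,0\}$. For a nonempty closed convex set $D$, the projection $P_D$ is nonexpansive, and for $v\in H$ and $q\in D$,

$$\langle v-P_Dv,q-P_Dv\rangle\le0,\tag{2.1}$$

$$\|P_Dv-q\|^2+\|v-P_Dv\|^2\le\|v-q\|^2.\tag{2.2}$$

If $C\subset D$, then taking $q=P_Cx$ in (2.1) gives

$$\langle v-P_Dv,x-P_Dv\rangle\le\|v-P_Dv\|\operatorname{dist}(x,C)\qquad\forall x\in H.\tag{2.3}$$

Continuous convex functions are subdifferentiable and weakly lower semicontinuous. For these facts, and for the Moreau envelope used in Section 5, see Bauschke and Combettes (2017).

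**Lemma 2.1** (Minty; see Kinderlehrer and Stampacchia 2000). *If $A$ is monotone and continuous, then*
$$VI(C,A)=\{x\in C:\langle Aq,x-q\rangle\le0\ \ \forall q\in C\}.$$
*In particular, this set is closed and convex.*

**Definition 2.2.** A number $\eta\ge0$ is a *multiplier* at $p\in VI(C,A)$ if

$$\langle Ap,x-p\rangle+\eta\,c^+(x)\ge0\qquad\forall x\in H.\tag{2.4}$$

This is the Karush–Kuhn–Tucker condition in exact penalty form. The next lemma is classical; its error bound goes back to Robinson (1975).

**Lemma 2.3.** *Suppose that $c(\tilde x)<0$ for some $\tilde x$ (Slater's condition). Then every solution has a multiplier, and*
$$\operatorname{dist}(x,C)\le\frac{\|x-\tilde x\|}{|c(\tilde x)|}\,c^+(x)\qquad\forall x\in H.$$

*Proof.* Only points with $c(x)>0$ need attention. Put $t=c(x)/(c(x)+|c(\tilde x)|)$. By convexity, $(1-t)x+t\tilde x\in C$, which gives the error bound. Inserting this point in (1.1) and dividing by $1-t$ gives (2.4) with $\eta=\langle Ap,\tilde x-p\rangle/|c(\tilde x)|$. ∎

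## 3 Proposed Method

Strong convergence is proved under the first assumption below. The second is used only for the last-iterate rate.

**Assumption 3.1.**

1. $A$ is monotone and continuous, and $c$ is convex and continuous.
2. There is $\Gamma$ with $\|Ax\|+\|g\|\le\Gamma(1+\|x\|)$ for all $x\in H$ and $g\in\partial c(x)$.
3. $VI(C,A)\ne\emptyset$, and the minimum-norm solution $p=P_{VI(C,A)}(0)$ has a multiplier $\eta$.

**Assumption 3.2.** The function $c$ is differentiable, $A$ and $c'$ are Lipschitz on bounded sets, and $c(\tilde x)<0$ for some $\tilde x$.

The algorithm does not use $\Gamma$, $\eta$, $\tilde x$ or any Lipschitz constant.

**Algorithm 3.3.**

**Step 0.** Choose any $x_1\in H$, $\lambda_1>0$ and $\gamma\in(\frac14,\frac12)$. Set $C_0=H$, $\Lambda_0=B_1=1$ and $n=1$.

**Step 1.** Set $\Lambda_n=\Lambda_{n-1}+\lambda_n$ and $\alpha_n=\lambda_n/\Lambda_n$.

**Step 2.** Compute
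$$a_n=(1-\alpha_n)(x_n-\lambda_nAx_n),\qquad y_n=P_{C_{n-1}}a_n.$$

**Step 3.** Choose $g_n\in\partial c(y_n)$, form $C_n=\{x:c(y_n)+\langle g_n,x-y_n\rangle\le0\}$, and compute
$$b_n=(1-\alpha_n)x_n-\lambda_nAy_n,\qquad x_{n+1}=P_{C_n}b_n.$$

**Step 4.** Update
$$B_{n+1}=B_n+\frac{\|x_{n+1}-y_n\|^2}{\alpha_n^2},\qquad\lambda_{n+1}=\lambda_1B_{n+1}^{-\gamma}.$$
Increase $n$ by one and return to Step 1.

**Remark 3.4.** The subgradient inequality gives $C\subset C_n$. If $g_n=0$, then $C_n=H$. Otherwise
$$P_{C_n}v=v-\frac{\max\{0,\,c(y_n)+\langle g_n,v-y_n\rangle\}}{\|g_n\|^2}\,g_n.$$
An iteration therefore costs two values of $A$, one value of $c$ and one subgradient. The sequence $\{\lambda_n\}$ is nonincreasing, $x_n\in C_{n-1}$, and

$$1-\alpha_n=\frac{\Lambda_{n-1}}{\Lambda_n},\qquad\alpha_n\le\min\Big\{\lambda_n,\frac1n\Big\},\qquad\sum_{k=1}^n\alpha_k\le\ln\Lambda_n.\tag{3.1}$$

**Remark 3.5.** Anchoring is due to Halpern (1967). The coefficients in Steps 1–3 and the potential $V_n$ in Section 4 are adapted from Lee and Kim (2021), following Yoon and Ryu (2021); Cai et al. (2024) treat exact projections. Step 4 is a rule of AdaGrad type, as used for variational inequalities by Bach and Levy (2019) and Antonakopoulos et al. (2021).

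Two choices are specific to our method. The half-space is renewed *between* the two projections, and Step 4 uses the weights $\alpha_n^{-2}$ with an exponent in $(\frac14,\frac12)$. The single quantity $\|x_{n+1}-y_n\|$ then controls the errors caused by both $A$ and $c$. Unlike Alakoya and Mewomo (2024), we use no inertial term.

**Remark 3.6.** For a solvable monotone problem, (H1)–(H3) imply Assumption 3.1. Only the multiplier needs checking. If $Ap=0$, take $\eta=0$. Otherwise $p$ is a boundary point at which $A$ is nonzero. At any such point $c=0$, and $c'\ne0$ by (H3). Hence $c$ takes negative values and Lemma 2.3 applies.

The same argument shows that (H1)–(H3) imply Assumption 3.2 unless $A$ vanishes on the whole boundary of $C$. Assumption 3.1 also allows $c=\operatorname{dist}(\cdot,C)$ for any nonempty closed convex $C$, with $\eta=\|Ap\|$, even if $C$ has empty interior.

## 4 Convergence Analysis

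Assumption 3.1 is in force, and all sequences come from Algorithm 3.3. The letter $M$ denotes a constant, at least $1$, which may change from line to line. It depends only on $\gamma$, $\lambda_1$ and upper bounds for $\Gamma$, $\eta$, $\|x_1\|$ and $\|p\|$. Put

$$s_n=\|x_{n+1}-y_n\|,\qquad e_n=\lambda_n\min\{\lambda_n,s_n\},$$
$$m_n=1+\|x_n\|+\|Ax_n\|+\|Ay_n\|+(1+\eta)\|g_n\|.$$

For $q\in C$, define the continuous convex function
$$\Phi_q(y)=\langle Aq,y-q\rangle+(1+\eta)c^+(y).$$
By (2.4), $\Phi_p\ge c^+\ge0$. Since $x_n\in C_{n-1}$ and $\alpha_n\le\lambda_n$,

$$\|y_n-x_n\|\le\|a_n-x_n\|\le\lambda_n(\|x_n\|+\|Ax_n\|).\tag{4.1}$$

The first lemma is a property of the step-size rule alone.

**Lemma 4.1.** *There is $K_\gamma$, depending only on $\gamma$, such that $\sum_ne_n\le K_\gamma(\lambda_1+\lambda_1^2)$.*

*Proof.* Let $\tau_n=\min\{1,s_n/\lambda_n\}$. Then $e_n=\lambda_n^2\tau_n$ and $B_{n+1}-B_n\ge\Lambda_n^2\tau_n^2$. Since $\frac14<\gamma<\frac12$, we can fix $\theta\in(1,2)$ with $\omega:=\gamma(2+\theta)\in(1,2)$. We split the indices into three classes.

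(a) *Indices with $B_{n+1}>2B_n$.* At the $j$th such index, $B_n\ge2^{j-1}$. As $e_n\le\lambda_1^2B_n^{-2\gamma}$, these indices contribute at most $\lambda_1^2/(1-4^{-\gamma})$.

(b) *Indices with $\lambda_n\tau_n\le\lambda_1\Lambda_n^{-2/\theta}$.* These contribute at most
$$\lambda_1\sum_n\lambda_n\Lambda_n^{-2/\theta}\le\lambda_1\int_1^\infty t^{-2/\theta}\,dt=\frac{\theta\lambda_1}{2-\theta}.$$

(c) *All other indices.* Here $\Lambda_n^2>B_n^{\gamma\theta}\tau_n^{-\theta}$, so
$$B_{n+1}-B_n\ge B_n^{\gamma\theta}\tau_n^{2-\theta}\ge B_n^{\gamma\theta}\tau_n.$$
Using $B_{n+1}\le2B_n$, we get
$$e_n\le\lambda_1^2\,\frac{B_{n+1}-B_n}{B_n^{\omega}}\le4\lambda_1^2\int_{B_n}^{B_{n+1}}t^{-\omega}\,dt.$$
These indices contribute at most $4\lambda_1^2/(\omega-1)$. ∎

**Lemma 4.2.** *For all $q\in C$ and $n\ge1$,*

$$\begin{aligned}&\|x_{n+1}-q\|^2+\tfrac12s_n^2+2\lambda_n\Phi_q(y_n)\\&\qquad\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\big(\|q\|^2-(1-\alpha_n)\|x_n\|^2\big)+32m_n^2e_n.\end{aligned}\tag{4.2}$$

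*Proof.* Let $w_n=(1-\alpha_n)x_n$. Applying (2.2) to $x_{n+1}=P_{C_n}(w_n-\lambda_nAy_n)$ gives
$$\|x_{n+1}-q\|^2\le\|w_n-q\|^2-\|x_{n+1}-w_n\|^2-2\lambda_n\langle Ay_n,x_{n+1}-q\rangle.$$
By (4.1), $\|y_n-w_n\|\le2\lambda_nm_n$, so
$$\|x_{n+1}-w_n\|^2\ge s_n^2-4\lambda_nm_ns_n.$$
By monotonicity,
$$\langle Ay_n,x_{n+1}-q\rangle\ge\langle Aq,y_n-q\rangle-m_ns_n.$$
Since $x_{n+1}\in C_n$, we have

$$c^+(y_n)\le\|g_n\|s_n,\tag{4.3}$$

and hence $(1+\eta)c^+(y_n)\le m_ns_n$. Together these give
$$\|x_{n+1}-q\|^2+\tfrac12s_n^2+2\lambda_n\Phi_q(y_n)\le\|w_n-q\|^2+8\lambda_nm_ns_n-\tfrac12s_n^2.$$
If $s_n\le\lambda_n$, the last two terms sum to at most $8m_ne_n$. If $s_n>\lambda_n$, they sum to at most $32m_n^2\lambda_n^2=32m_n^2e_n$. Finally,
$$\|w_n-q\|^2=(1-\alpha_n)\|x_n-q\|^2+\alpha_n\|q\|^2-\alpha_n(1-\alpha_n)\|x_n\|^2.\qquad∎$$

**Lemma 4.3.** *For all $n$, $\|x_n\|+\|y_n\|+m_n\le M$.*

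*Proof.* Let $E_n=1+\max\{\|x_n-p\|^2,\|p\|^2\}$. Taking $q=p$ in (4.2) gives

$$E_{n+1}\le E_n+32m_n^2e_n.\tag{4.4}$$

By (4.1) and Assumption 3.1(2), $\|y_n\|+m_n\le M(1+\|x_n\|)$, so $m_n^2\le ME_n$. Thus $E_n\le E_1\exp(M\sum_ke_k)$, and Lemma 4.1 completes the proof. ∎

**Lemma 4.4.** *For all $q\in C$ and $n\ge1$,*

$$\sum_{k=1}^n\Big[\tfrac12s_k^2+2\lambda_k\Phi_q(y_k)\Big]\le\|x_1-q\|^2+\|q\|^2\ln\Lambda_n+M,\tag{4.5}$$

$$\begin{aligned}&\Lambda_n\|x_{n+1}-q\|^2+\sum_{k=1}^n\Lambda_k\Big[\tfrac12s_k^2+2\lambda_k\Phi_q(y_k)\Big]\\&\qquad\le\|x_1-q\|^2+\sum_{k=1}^n\lambda_k\big(\|q\|^2-(1-\alpha_k)\|x_k\|^2\big)+M\sum_{k=1}^n\Lambda_ke_k.\end{aligned}\tag{4.6}$$

*Moreover, $\Lambda_n\ge n^{1-2\gamma}/M$.*

*Proof.* For (4.5), sum (4.2) and use (3.1) and Lemmas 4.1 and 4.3. For (4.6), multiply the $k$th inequality (4.2) by $\Lambda_k$ before summing.

Taking $q=p$ in (4.6) gives $\sum_{k\le n}\Lambda_ks_k^2\le M\Lambda_n$. Since $\Lambda_k/\lambda_k^2$ is nondecreasing,
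$$B_n\le1+\sum_{k=1}^n\frac{\Lambda_k^2s_k^2}{\lambda_k^2}\le M\frac{\Lambda_n^2}{\lambda_n^2}=M\alpha_n^{-2}.$$
Hence $\lambda_n\ge\alpha_n^{2\gamma}/M$. As $\alpha_n\le1/n$, we conclude that
$$\Lambda_n=\lambda_n/\alpha_n\ge\alpha_n^{2\gamma-1}/M\ge n^{1-2\gamma}/M.\qquad∎$$

We can now prove the first main result.

**Theorem 4.5.** *Under Assumption 3.1, the sequence $\{x_n\}$ generated by Algorithm 3.3 converges strongly to the minimum-norm solution $p$. Moreover, the averages*
$$\bar y_n=\frac{\sum_{k\le n}\Lambda_k\lambda_ky_k}{\sum_{k\le n}\Lambda_k\lambda_k}$$
*satisfy*
$$c^+(\bar y_n)\le\frac M{n^{1-2\gamma}},\qquad\langle Aq,\bar y_n-q\rangle\le\frac{M(1+\|q\|^2)}{n^{1-2\gamma}}\quad\forall q\in C.$$

*Proof.* By Lemma 4.4, $\Lambda_n\to\infty$. Consider the bounded auxiliary averages
$$\hat x_n=\frac1{\Lambda_n-1}\sum_{k=1}^n\lambda_kx_k,\qquad\hat y_n=\frac1{\Lambda_n-1}\sum_{k=1}^n\lambda_ky_k.$$

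By (4.5) and convexity, $\limsup_n\Phi_q(\hat y_n)\le0$ for each $q\in C$. So every weak cluster point $y^*$ of $\{\hat y_n\}$ satisfies $\Phi_q(y^*)\le0$ for all $q\in C$. The choice $q=p$ gives $y^*\in C$, and Lemma 2.1 then gives $y^*\in VI(C,A)$. Thus $\|y^*\|\ge\|p\|$. Weak lower semicontinuity of the norm yields $\liminf_n\|\hat y_n\|\ge\|p\|$.

Since $\{\lambda_k\}$ is nonincreasing, summation by parts gives
$$\Big\|\sum_{k=1}^n\lambda_k(x_k-x_{k+1})\Big\|\le2\lambda_1\sup_k\|x_k\|.$$
Also $\lambda_ks_k\le e_k+s_k^2$. By Lemma 4.1 and (4.5) with $q=p$, it follows that
$$\sum_{k\le n}\lambda_k\|x_{k+1}-y_k\|\le M(1+\ln\Lambda_n).$$
Therefore $\hat x_n-\hat y_n\to0$, and

$$\liminf_n\|\hat x_n\|\ge\|p\|.\tag{4.7}$$

Now take $q=p$ in (4.6). Using Jensen's inequality and $\sum_{k\le n}\lambda_k\alpha_k\|x_k\|^2\le M\ln\Lambda_n$, we obtain
$$\|x_{n+1}-p\|^2\le\Big(1-\frac1{\Lambda_n}\Big)\big(\|p\|^2-\|\hat x_n\|^2\big)+\frac M{\Lambda_n}\Big(1+\ln\Lambda_n+\sum_{k=1}^n\Lambda_ke_k\Big).$$
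The last term tends to zero by Kronecker's lemma, because $\sum e_k<\infty$. By (4.7), $x_n\to p$.

Finally, $\sum_{k\le n}\Lambda_k\lambda_k\ge\frac12(\Lambda_n^2-1)\ge\Lambda_n^2/M$, and the right side of (4.6) is at most $M(1+\|q\|^2)\Lambda_n$. By convexity,
$$\Phi_q(\bar y_n)\le M(1+\|q\|^2)/\Lambda_n.$$
Both rates follow from Lemma 4.4, the first by taking $q=p$. ∎

We turn to the last iterate. **Through Theorem 4.9, Assumption 3.2 also holds.** Let $\mathcal B$ be a closed ball centred at $p$, of radius at most $M$, that contains all $x_n$ and $y_n$. It also contains their projections onto $C$. From now on, $M$ may depend as well on upper bounds for $\|\tilde x\|$, $1/|c(\tilde x)|$ and the Lipschitz constants of $A$ and $c'$ on $\mathcal B$.

For $x\in C_n\cap\mathcal B$, Lipschitz continuity of $c'$ gives $c(x)\le M\|x-y_n\|^2$. By Lemma 2.3,

$$\operatorname{dist}(x,C)\le M\|x-y_n\|^2\qquad\forall x\in C_n\cap\mathcal B,\ n\ge1.\tag{4.8}$$

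Put $\delta_n=\operatorname{dist}(x_n,C)$, so that $\delta_n\le M$. From (4.1), (4.8), $x_n\in C_{n-1}$ and $C\subset C_n$, we get

$$\delta_{n+1}\le Ms_n^2,\qquad\|a_n-y_n\|+\|b_n-x_n\|\le M\lambda_n,\qquad\|b_n-x_{n+1}\|\le M\lambda_n+\delta_n.\tag{4.9}$$

Let $u_1=0$ and $u_{n+1}=(b_n-x_{n+1})/\lambda_n$. By (2.1),

$$\langle u_n,x_n-q\rangle\ge0\qquad\forall q\in C_{n-1}.\tag{4.10}$$

Define
$$R_n=x_n+\Lambda_{n-1}(Ax_n+u_n),\qquad V_n=\|R_n\|^2-\|x_n\|^2,\qquad\sigma_n=\frac{s_n}{\alpha_n},$$
and $\rho_n=\alpha_{n-1}/\alpha_n$ for $n\ge2$. Note that $B_n=1+\sum_{k<n}\sigma_k^2$.

In the next two proofs we write $x,y,z,a,b,\alpha,\lambda,s$ for $x_n,y_n,x_{n+1},a_n,b_n,\alpha_n,\lambda_n,s_n$.

**Lemma 4.6.** *For $n\ge2$, we have $\|x_n-y_n\|\le\alpha_n\|R_n\|$ and*

$$V_{n+1}\le V_n-(1-M\lambda_n)\sigma_n^2+M(\lambda_n+\delta_n)\rho_n^2\sigma_{n-1}^2.\tag{4.11}$$

*Proof.* Let $d=x-z$. The definitions give
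$$\alpha R_n=x-a+(1-\alpha)\lambda u_n,\qquad\alpha R_{n+1}=(1-\alpha)d+\lambda(Az-Ay).$$
Both $x$ and $y$ lie in $C_{n-1}$, so (2.1) and (4.10) yield
$$\|x-y\|^2\le\langle x-a,x-y\rangle\le\alpha\langle R_n,x-y\rangle.$$
This proves the first claim. It also gives

$$\|x-a\|^2-\|y-a\|^2=2\langle x-a,x-y\rangle-\|x-y\|^2\le\alpha^2\|R_n\|^2.\tag{4.12}$$

By monotonicity, $\langle d,Az\rangle\le\langle d,Ax\rangle$. Hence
$$\alpha^2\|R_{n+1}\|^2\le(1-\alpha)^2\|d\|^2+2(1-\alpha)\lambda\langle d,Ax-Ay\rangle+\lambda^2\|Az-Ay\|^2.$$
From the definitions of $a$ and $b$,
$$(1-\alpha)\lambda(Ax-Ay)=x-a-\alpha^2x-(1-\alpha)d+(1-\alpha)(b-z).$$
Substitute this into the previous inequality, and use the identities
$$\|d\|^2-2\langle d,x\rangle=\|z\|^2-\|x\|^2,\qquad2\langle d,x-a\rangle-\|d\|^2=\|x-a\|^2-\|z-a\|^2.$$
The result is
$$\alpha^2\big(V_{n+1}+\|x\|^2\big)\le\|x-a\|^2-\|z-a\|^2+2(1-\alpha)\langle b-z,x-z\rangle+\lambda^2\|Az-Ay\|^2.$$
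Now $\|z-a\|^2=s^2+\|y-a\|^2-2\langle a-y,z-y\rangle$. With (4.12), this gives
$$\alpha^2(V_{n+1}-V_n)\le-s^2+\lambda^2\|Az-Ay\|^2+2\langle a-y,z-y\rangle+2(1-\alpha)\langle b-z,x-z\rangle.$$
Here $\lambda^2\|Az-Ay\|^2\le M\lambda s^2$. By (2.3) and (4.9),
$$\langle a-y,z-y\rangle\le\|a-y\|\,\delta_{n+1}\le M\lambda s^2,$$
$$\langle b-z,x-z\rangle\le\|b-z\|\,\delta_n\le M(\lambda+\delta_n)s_{n-1}^2.$$
Dividing by $\alpha^2$ proves (4.11). ∎

**Lemma 4.7.** *For $n\ge2$, we have $B_{n+1}\le MB_n$, $\rho_n\le M$ and $\|R_n\|^2\le MB_n$.*

*Proof.* We first show that

$$\sigma_n\le M\big(1+\|R_n\|+\rho_n\sigma_{n-1}\big).\tag{4.13}$$

Let $h=\operatorname{dist}(y,C)$, so that $h\le M$. Since $y\in C_{n-1}$, (4.8) gives $h\le M(\|x-y\|+s_{n-1})^2$. Write
$$s^2=\langle b-a,z-y\rangle+\langle b-z,y-z\rangle+\langle a-y,z-y\rangle.$$
Since $b-a=\lambda((1-\alpha)Ax-Ay)$, the first term is at most $M(\alpha+\|x-y\|)s$. By (2.3), the second is at most $Mh$.

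For the third term, let $t\in(0,1]$ and $z_t=(1-t)P_Cy+tz$. Then $z_t\in C_n\cap\mathcal B$ and $\|z_t-y\|\le ts+h$. By (4.8), $\operatorname{dist}(z_t,C)\le M(t^2s^2+h)$. As $t(z-y)=(z_t-y)-(1-t)(P_Cy-y)$, inequality (2.3) gives
$$t\langle a-y,z-y\rangle\le\|a-y\|\big(\operatorname{dist}(z_t,C)+h\big)\le M_0(t^2s^2+h),$$
where $M_0\ge1$ is a constant of the same kind as $M$, independent of $t$. Taking $t=1/(2M_0)$ bounds the third term by $\frac12s^2+Mh$.

Altogether, $s\le M(\alpha+\|x-y\|+s_{n-1})$. The first claim of Lemma 4.6 now gives (4.13).

Next let $Q_n=\max_{2\le k\le n}B_k/B_{k-1}$. For $2\le k\le n$,
$$\rho_k=\frac{\lambda_{k-1}}{\lambda_k}\cdot\frac{\Lambda_k}{\Lambda_{k-1}}\le(1+\lambda_1)Q_n^\gamma.$$
Lemma 4.3 gives $Q_2\le M$ and $V_2\le M$. Summing (4.11) over the indices $2,\dots,n-1$ yields
$$\|R_n\|^2\le MQ_n^{2\gamma}B_n.$$
Since $\sigma_{n-1}^2\le B_n$, (4.13) then gives $B_{n+1}/B_n\le M_1Q_n^{2\gamma}$ for a fixed constant $M_1$. Because $2\gamma<1$, induction shows that
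$$Q_n\le\max\{Q_2,\,M_1^{1/(1-2\gamma)}\}\qquad\forall n\ge2.$$
All three claims follow. ∎

**Lemma 4.8.** *For all $n$, $B_n\le M$.*

*Proof.* By (4.11) and Lemma 4.7, there is a fixed constant $M_2$ such that

$$V_{n+1}\le V_n-(1-M_2\lambda_n)\sigma_n^2+M_2(\lambda_n+\delta_n)\sigma_{n-1}^2\qquad(n\ge2).\tag{4.14}$$

We claim that $\delta_n$ becomes small soon after $\lambda_n$ does. Apply (2.2) with $D=C_n$, $v=b_n$ and $q=P_Cx_n$. The point $b_n$ is within $M\lambda_n$ of both $x_n$ and $y_n$, so
$$\delta_{n+1}^2+s_n^2\le\delta_n^2+M\lambda_n.$$
By (4.9) and $\delta_{n+1}\le M$, we also have $\delta_{n+1}^2\le Ms_n^2$. Hence $\delta_{n+1}^2\le\kappa(\delta_n^2+M\lambda_n)$ with a fixed $\kappa<1$ of the form $M/(M+1)$. As $\{\lambda_n\}$ is nonincreasing,
$$\delta_{N+j}^2\le M(\kappa^j+\lambda_N)\qquad(N\ge1,\ j\ge0).$$
So there are $\bar\lambda\in(0,\lambda_1)$ and $J\in\mathbb N$, depending only on the same data as $M$, such that

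$$\lambda_N\le\bar\lambda\quad\Longrightarrow\quad M_2(\lambda_n+\delta_n)\le\tfrac14\quad\forall n\ge N+J.\tag{4.15}$$

If $\lambda_n>\bar\lambda$ for all $n$, then $B_n\le(\lambda_1/\bar\lambda)^{1/\gamma}$ and we are done. Otherwise let $N\ge2$ be the first index with $\lambda_N\le\bar\lambda$, and put $N'=N+J$. Then $B_{N-1}\le(\lambda_1/\bar\lambda)^{1/\gamma}$. Lemma 4.7 and $B_2\le M$ therefore give $B_{N'}\le M$ and $V_{N'}\le M$.

By (4.14) and (4.15),
$$V_{n+1}\le V_n-\tfrac34\sigma_n^2+\tfrac14\sigma_{n-1}^2\qquad(n\ge N').$$
Summing, and using $V_n\ge-\|x_n\|^2\ge-M$, we get
$$\tfrac12\sum_{n\ge N'}\sigma_n^2\le V_{N'}+\tfrac14B_{N'}+M\le M.$$
Since $\sup_nB_n=B_{N'}+\sum_{n\ge N'}\sigma_n^2$, the lemma follows. ∎

**Theorem 4.9.** *Under Assumptions 3.1 and 3.2, the iterates of Algorithm 3.3 converge strongly to $p$, and $\inf_n\lambda_n\ge1/M$. For all $n\ge1$,*
$$\|x_n-P_C(x_n-Ax_n)\|\le\frac Mn,\qquad\langle Ax_n,x_n-q\rangle\le\frac Mn\|x_n-q\|\quad\forall q\in C.$$
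*Moreover,*
$$\sum_{n=1}^\infty n^2\operatorname{dist}(x_n,C)\le M,$$
*so $\operatorname{dist}(x_n,C)=o(1/n^2)$. The constant $M$ depends only on the data listed above, and not on the dimension of $H$.*

*Proof.* Strong convergence is Theorem 4.5. Lemma 4.8 gives $\lambda_n\ge1/M$, hence $\Lambda_{n-1}\ge n/M$. Lemmas 4.3, 4.7 and 4.8 give $\|R_n\|\le M$ for all $n\ge1$. Therefore
$$\|Ax_n+u_n\|=\frac{\|R_n-x_n\|}{\Lambda_{n-1}}\le\frac Mn.$$
Together with (4.10), this proves the bound on $\langle Ax_n,x_n-q\rangle$.

Since $\alpha_n\le1/n$, we have $\sum n^2s_n^2\le\sum\sigma_n^2\le M$. By (4.9), $\sum n^2\delta_n\le M$.

Finally, let $\pi_n=P_C(x_n-Ax_n)$. By (2.3) with $D=C$ and the bounds just proved,
$$\|x_n-\pi_n\|^2=\langle Ax_n,x_n-\pi_n\rangle+\langle x_n-Ax_n-\pi_n,x_n-\pi_n\rangle\le\frac Mn\|x_n-\pi_n\|+\frac M{n^2}.$$
Hence $\|x_n-\pi_n\|\le M/n$. ∎

The order $1/n$ is optimal. For $c\equiv-1$ the residual equals $\|Ax_n\|$. Yoon and Ryu (2021) prove a worst-case lower bound of order $L\|x_1-p\|/n$ for this quantity. Their bound applies to deterministic first-order methods on affine monotone $L$-Lipschitz operators in sufficiently high dimension.

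The growth condition can be weakened by restarts, in the spirit of the expanding truncations of Chen and Zhu (1986).

**Corollary 4.10.** *In Assumption 3.1, replace condition 2 by boundedness of $A$ and $\partial c$ on bounded sets, which is automatic in finite dimensions. For $j=1,2,\dots$, run Algorithm 3.3 from $x_1$ with $\lambda_1=2^{-j}$, passing to run $j+1$ as soon as $\|x_n-x_1\|>2^j$. Then some run never ends. That run satisfies the conclusions of Theorem 4.5, and under Assumption 3.2 those of Theorem 4.9, with problem-dependent constants.*

*Proof.* Lemmas 4.1 and 4.2 and inequality (4.4) do not use the growth condition. By (4.1), there is $\bar m$, independent of $\lambda_1\in(0,1]$, such that $E_n\le E_1+1$ implies $m_n\le\bar m$.

If also $64\bar m^2K_\gamma\lambda_1\le1$, then (4.4), Lemma 4.1 and induction give $E_n\le E_1+1$ for all $n$. So run $j$ cannot end once $j$ is large enough.

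In the run that never ends, $\{x_n\}$ is bounded, and hence so are $\{y_n\}$ and $\{m_n\}$. This boundedness is the only consequence of the growth condition used after Lemma 4.3. ∎

**Remark 4.11** (Several smooth constraints). Let $c=\max_{i\le l}c_i$, where each $c_i$ is convex with gradient Lipschitz on bounded sets, and let Assumption 3.1 hold. Theorem 4.5 applies as it stands. Suppose also that $A$ is Lipschitz on bounded sets and that Slater's condition holds. Then the conclusions of Theorem 4.9 hold if Step 3 uses the polyhedron
$$C_n=\{x:c_i(y_n)+\langle c_i'(y_n),x-y_n\rangle\le0,\ i=1,\dots,l\}.$$
Indeed, the proofs use only that $C_n$ is a closed convex superset of $C$ satisfying (4.3) and (4.8). Inequality (4.3) holds with $g_n=c_i'(y_n)$ for an index $i$ attaining $c(y_n)$. Inequality (4.8) follows as before, by treating each $c_i$ separately.

## 5 Counterexamples

Our first example adapts the familiar cycling of the constant-step subgradient method. It answers the question of Censor et al. (2012) in the negative when nonsmooth $c$ is allowed.

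**Example 5.1.** In $\mathbb R^2$, let $c(\xi_1,\xi_2)=|\xi_1|-\xi_2$ and $A\equiv(0,1)$. The unique solution is $0$, and Slater's condition holds. Run Algorithm 1.1 with any $\lambda>0$ from the feasible point $x_1=\frac\lambda4(1,1)$. Then $x_2=\frac\lambda4(-1,-1)$.

Suppose that $x_n=t(\epsilon,-1)$ with $t>0$ and $\epsilon=\pm1$. Then $T_n=\{\xi:\epsilon\xi_1\le\xi_2\}$, and
$$x_{n+1}=(\epsilon t,-t-\lambda)-\Big(t+\frac\lambda2\Big)(\epsilon,-1)=\frac\lambda2(-\epsilon,-1).$$
So the iterates eventually alternate between two infeasible points. By Theorem 4.5, Algorithm 3.3 converges to $0$ on this problem.

We now show that the multiplier hypothesis cannot be deleted, whatever the method. Fix $A$. A *deterministic first-order method* produces query points $q_n$ and outputs $z_n$ for $n\ge1$. Both may be arbitrary functions of the earlier answers $(c(q_k),c'(q_k))$, $k<n$. The proof uses a resisting oracle in the sense of Nemirovski and Yudin (1983).

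**Theorem 5.2.** *Let $H=\mathbb R^3$ and $A\equiv(0,1,0)$. For every deterministic first-order method there is a convex function $c$ with $1$-Lipschitz gradient such that $C$ is nonempty and compact, and $\{z_n\}$ does not converge to the minimum-norm element of $VI(C,A)$.*

*Proof.* Let $\Delta_k\subset\mathbb R^2$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(1,-1/k)$. These triangles decrease to $[0,1]\times\{0\}$. Start with $k_0=1$ and $I_0=[0,1]$. We construct the answers inductively, together with functions $f_n$ and points $v_n$ such that $f_n(v_n)>0$.

At stage $n$, the earlier answers determine $q_n$ and $z_n$. Set $k_n=k_{n-1}+1$ if the first coordinate of $z_n$ exceeds $\frac12$, and $k_n=k_{n-1}$ otherwise. Choose a nondegenerate closed interval $I_n\subset I_{n-1}$ that omits the third coordinate of $q_n$. Put $D_n=\Delta_{k_n}\times I_n$. These sets are nested, and $q_n\notin D_n$.

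Choose $\varepsilon_n\in(0,1]$ so small that

$$\varepsilon_n\operatorname{dist}(v_j,D_n)^2\le f_j(v_j)\qquad\forall j<n,\tag{5.1}$$

and define
$$f_n=\max_{j\le n}\varepsilon_j\operatorname{dist}(\cdot,D_j)^2,\qquad v_n=\operatorname*{argmin}_v\Big\{f_n(v)+\tfrac12\|v-q_n\|^2\Big\}.$$
Since $0\le f_n\le\operatorname{dist}(\cdot,D_n)^2$, we have $\partial f_n=\{0\}$ on $D_n$. As $q_n-v_n\in\partial f_n(v_n)$ and $q_n\notin D_n$, it follows that $v_n\notin D_n$. Thus $f_n(v_n)>0$. Answer the query with the value $f_n(v_n)+\frac12\|v_n-q_n\|^2$ and the gradient $q_n-v_n$.

Let $D=\bigcap_nD_n$, which is nonempty and compact, and let $f=\sup_nf_n$. Then $f$ is convex, $0\le f\le\operatorname{dist}(\cdot,D)^2$, and $f$ vanishes exactly on $D$. Let $c$ be its Moreau envelope,
$$c(x)=\min_v\Big\{f(v)+\tfrac12\|v-x\|^2\Big\}.$$
This function is convex with $1$-Lipschitz gradient, and $C=D$. Its gradient at $x$ is $x$ minus the minimizer.

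We have $f\ge f_n$, and $f(v_n)=f_n(v_n)$ by (5.1). So $v_n$ is the minimizer for $x=q_n$, and every answer given above is the true pair $(c(q_n),c'(q_n))$. The method therefore outputs $\{z_n\}$ on this problem.

The solutions of the VIP are the minimizers of the second coordinate over $C$. Let $I=\bigcap_nI_n$.

*Case 1: $k_n$ is eventually equal to some $k$.* Then $C=\Delta_k\times I$, and every solution has first coordinate $1$. The first coordinate of $z_n$ is eventually at most $\frac12$.

*Case 2: $k_n\to\infty$.* Then $VI(C,A)=C=[0,1]\times\{0\}\times I$, and the minimum-norm solution has first coordinate $0$. The first coordinate of $z_n$ exceeds $\frac12$ infinitely often.

In neither case does $\{z_n\}$ converge to the minimum-norm solution. ∎

These problems satisfy (H1), (H2) and all of Assumption 3.1 except the existence of a multiplier. So (H3) can be weakened to (2.4), but it cannot simply be omitted.

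## 6 Conclusion

Two half-space projections per iteration suffice for strong convergence to the minimum-norm solution of a continuous monotone VIP, without smoothness, line search or known constants. The hypotheses are a multiplier at that solution and linear growth, or boundedness on bounded sets if restarts are allowed. No deterministic first-order method can dispense with the multiplier hypothesis altogether. On smooth problems satisfying Slater's condition, the same iteration has the optimal $O(1/n)$ last-iterate residual and infeasibility $o(1/n^2)$.

We have not optimized the constants, which may be large, and we report no numerical experiments. We do not know whether the loss $n^{\varepsilon}$ in the nonsmooth rate can be removed while keeping the other guarantees.
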